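# Finite-size form of the phase transition in the Jarzynski estimator, with interacting particles and correlated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of the Jarzynski estimator ceases to be extensive when the number $M$ of work measurements passes a threshold that is exponential in the system size $N$. Suárez, Silbey and Oppenheim obtained its extensive part for three work distributions and independent measurements. We determine the bias on both sides of the threshold and through it, as $M,N\to\infty$. We assume that the logarithm of the generating function of the work is analytic, extensive and uniformly convex near a real interval, and that an aperiodicity condition holds. This covers their three examples and a quench between positive fields in an Ising ferromagnet. Below the threshold our formula has error $o(\sqrt{N/\log M})$, which is $o(1)$ for exponentially large samples. Above it the relative error vanishes, up to a sample size set by the interval, and for all larger $M$ if the interval reaches the second exponential moment. The measurements need not be independent. If they are launched at intervals $t$ from a stationary reversible trajectory with logarithmic Sobolev time $\tau$, the same formulas hold whenever $t\min\{N,\log M\}/\tau\to\infty$. For the compressed ideal gas in the interior of the biased phase, this condition is also necessary.

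## I. INTRODUCTION

Thermodynamics describes what an observer with limited resources sees in a large system. The Jarzynski equality [1] makes the role of these resources quantitative. It expresses a free energy difference as an exponential average of nonequilibrium work, but this average is carried by realizations that become exponentially rare as the system grows [2]. An observer who can afford $M$ measurements therefore finds the free energy difference in a small system, and something close to the mean work in a large one.

Following Palassini and Ritort [3], Suárez, Silbey and Oppenheim [4] described this change as the freezing transition of the random energy model (REM) [5]. They treated Gaussian work, the sudden compression of an ideal gas, and an adiabatic volume change in a dilute gas. In each case they found the bias to leading order in the size $N$, for independent measurements with $\log M$ proportional to $N$, and they expected the picture to be general. Their result does not give the bias on the scale of $k_BT$, nor its size in the phase where the leading order vanishes. It also does not apply when the initial states come from a single equilibrium trajectory, as they often do in simulations.

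For Gaussian energies, finite-size corrections to the REM were computed in [5–7], and rigorous results appear in [8]. Reference [3] extends such calculations, without error bounds, to compressed exponential tails. Limit laws for sums of independent random exponentials are known in the Gaussian case [9], for other regular tails [10], and when each exponent is a sum of independent terms [11,12], including the lattice case [12]. These laws describe typical fluctuations rather than the bias. For general distributions, Chatterjee and Diaconis [13] locate the threshold to within the fluctuations of the reverse work, and Block and Shetty [14] characterize the number of samples needed for a given accuracy. Yassaee [15] finds the order of magnitude of a related exponentially small quantity for memoryless channels. All these results concern independent samples.

Here we strengthen the result of [4] in three ways.

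1. We give explicit formulas for the bias with the errors stated in the abstract. They are uniform through the freezing transition and through a second transition in the rate at which the bias decays.
2. We replace the three specific distributions by two regularity conditions, which allow interacting particles and discrete work values.
3. We allow the initial states to come from a stationary reversible dynamics that satisfies a logarithmic Sobolev inequality. For exponentially large samples, the waiting time between measurements need only be large compared with $\tau/N$. Successive work values may then have correlation tending to one.

The last condition has a precedent in the work of Hsing, Hüsler and Reiss [16] on Gaussian arrays with correlation $\rho$ near one, where $(1-\rho)\log M$ governs the clustering of extremes. Our argument needs no Gaussian structure.

Section II introduces the regularity conditions. Section III defines the sampling scheme and compares it with independent sampling. Section IV states the main theorem and applies it to four examples, and Section V discusses its scope. The proofs are in the appendices.

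## II. THE JARZYNSKI EQUALITY

We measure energies in units of $k_BT$. A system starts in a microstate $q$ drawn from the canonical distribution $\pi$ and is driven by a fixed protocol. The work $W$ depends on $q$ and possibly on noise from a heat bath. The Jarzynski equality reads $\langle e^{-W}\rangle=e^{-\Delta F}$. We assume throughout that $\langle|W|\rangle$ and $\Delta F$ are finite, and write

$$
L=\Delta F-W,\qquad X=e^{L},\qquad Z(s)=\langle e^{sL}\rangle,\qquad \Lambda(s)=\log Z(s).
$$

Thus $\langle X\rangle=1$ and $\Lambda(0)=\Lambda(1)=0$.

Fix $b\in(1,2]$ and $h\ge0$. A family of systems indexed by $N\to\infty$ is *regular on $[0,b]$ with spacing $h$* if it satisfies the following two conditions.

**(R1)** There are constants $\delta,C>0$ such that $Z$ is finite and has no zeros in the rectangle $-\delta<\operatorname{Re}s<b+\delta$, $|\operatorname{Im}s|<\delta$. In this rectangle $|\Lambda|\le CN$, and on $[0,b]$ we have $\Lambda''\ge N/C$.

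**(R2)** If $h>0$, then $L$ takes values in $a+h\mathbb Z$ for some $a=a_N$, and we put $\mathcal D=(2\pi/h)\mathbb Z$. If $h=0$, we put $\mathcal D=\{0\}$. For every $\delta'>0$,

$$
\sup_{0\le s\le b}\ \sqrt N\int_{\operatorname{dist}(y,\mathcal D)>\delta'}e^{-|y|}\,\frac{|Z(s+iy)|}{Z(s)}\,dy\longrightarrow0 .
$$

Conditions of this kind are standard for precise large deviations [17]. For a sudden quench from a Hamiltonian $H_0$ to $H_1$, the function $Z(s)$ is the partition function of $H_0+s(H_1-H_0)$, up to an exponential factor. Condition (R1) then excludes equilibrium phase transitions along this line of Hamiltonians. Condition (R2) says that the work has no periodicity other than $h$.

Regularity holds if $W$ is a sum of $N$ independent copies of a fixed nonconstant variable $w$ for which $\langle e^{-sw}\rangle$ is finite near $[0,b]$ (Appendix E). This includes finite-time isothermal driving of independent particles, subject to the same moment condition.

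## III. ESTIMATION OF FREE ENERGY DIFFERENCES FROM CORRELATED WORK MEASUREMENTS

Let $P_r=e^{-r\mathcal L}$ be a Markov semigroup that is reversible with respect to $\pi$. We assume the logarithmic Sobolev inequality

$$
\pi(f^2\log f^2)-\pi(f^2)\log\pi(f^2)\le2\tau\,(f,\mathcal Lf),
$$

where $(\cdot,\cdot)$ is the inner product of $L^2(\pi)$. We use only its two standard consequences [18,19]: the spectral gap of $\mathcal L$ is at least $1/\tau$, and

$$
\|P_rf\|_2\le\|f\|_{1+e^{-2r/\tau}}. \tag{1}
$$

The stationary process is recorded at times $t,2t,\dots,Mt$, giving states $q_1,\dots,q_M$. A separate run of the protocol is launched from each state. Given the states, the works $W_1,\dots,W_M$ are independent. The estimator and its bias are

$$
\Delta F_M=-\log\Big(\frac1M\sum_{m=1}^Me^{-W_m}\Big),\qquad B_M(t)=\mathbb E[\Delta F_M]-\Delta F .
$$

Independent measurements correspond to $t=\infty$, and we write $B_M=B_M(\infty)$. In particular $B_1=\langle W\rangle-\Delta F$.

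Our first result does not require regularity.

**Theorem 1.** *Let $M\ge5$ and $\kappa=(t/\tau)\log M\ge64$, and put $M'=\lfloor(1-32/\kappa)M\rfloor$. For every work distribution with $\langle|W|\rangle$ and $\Delta F$ finite,*

$$
B_M\le B_M(t)\le B_{M'}+\log\frac{M}{M'}+e^{-\sqrt M/2}\,(B_1+\log M). \tag{2}
$$

The usual estimate of the effective number of samples, for $t\ll\tau$, is of order $Mt/\tau$. By (2), up to the stated additive terms, the effective number is nearly $M$ as soon as $t\gg\tau/\log M$. The reason is that only rare states matter, and by (1) a set of probability $1/M$ is left in a time of order $\tau/\log M$.

## IV. PHASE TRANSITION IN THE JARZYNSKI ESTIMATOR

Let $\Phi$ be the standard normal distribution function, let $\gamma$ be Euler's constant, and put $m(z)=e^{z^2/2}\Phi(-z)$. Define

$$
G_0(s)=-\Gamma(-s),\qquad G_1(s)=-\frac{\pi}{s\sin\pi s},\qquad K_j(s)=(s-j)(j+1-s)\,G_j(s).
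$$

Explicitly, $K_0(s)=\Gamma(2-s)$ and $K_1(s)=\Gamma(s)\Gamma(3-s)/s$. For $j\in\{0,1\}$ and $j\le\alpha\le\min\{j+1,b\}$, write $V=\Lambda''(\alpha)$ and set

$$
A_j(\alpha)=K_j(\alpha)\Big[m\big((\alpha-j)\sqrt V\big)+m\big((j+1-\alpha)\sqrt V\big)\Big], \tag{3}
$$

$$
\omega_j(\alpha,u)=\frac{1}{A_j(\alpha)\sqrt{2\pi V}}\sum_{k\ne0}G_j\Big(\alpha+\frac{2\pi ik}{h}\Big)e^{2\pi ik(a-u)/h}. \tag{4}
$$

For $h=0$ we put $\omega_j=0$.

**Theorem 2.** *Consider a family that is regular on $[0,b]$. Let $N\to\infty$ and $M\to\infty$ in any way such that*

$$
\frac t\tau\,\min\{N,\log M\}\to\infty. \tag{5}
$$

*Independent measurements are included.*

*(a) Suppose that $\log M\le\Lambda'(1)$. Define $\alpha\in(0,1]$ and $u_*$ by*

$$
\alpha\Lambda'(\alpha)-\Lambda(\alpha)=\log M,\qquad u_*=\Lambda'(\alpha)+\frac{\log A_0(\alpha)}{\alpha}.
$$

*Then $\alpha\asymp\sqrt{(\log M)/N}$ and*

$$
B_M(t)=\log M-u_*-\gamma\,\frac{1-\alpha}{\alpha}+\Omega+o(1/\alpha). \tag{6}
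$$

*The term $\Omega$ is bounded, vanishes if $h=0$, and is given by*

$$
\Omega=\frac1\alpha\int_{-\infty}^{\infty}\Big\{\exp\big(-e^{-v}[1+\omega_0(\alpha,u_*+v/\alpha)]\big)-\exp(-e^{-v})\Big\}\,dv .
$$

*(b) Suppose that $\Lambda'(1)\le\log M\le\Lambda'(b)$, and define $\alpha\in[1,b]$ by $\Lambda'(\alpha)=\log M$. Then*

$$
B_M(t)\sim-\log(1-D),\qquad D=M^{1-\alpha}Z(\alpha)\,A_1(\alpha)\,[1+\omega_1(\alpha,\log M)]. \tag{7}
$$

*(c) Suppose that $b=2$ and $\log M\ge\Lambda'(2)$. Then*

$$
B_M(t)\sim\frac{Z(2)}{2M}\;\Phi\!\left(\frac{\log M-\Lambda'(2)}{\sqrt{\Lambda''(2)}}\right). \tag{8}
$$

Here $\sim$ means that the ratio tends to one, and $\asymp$ means that it stays between positive constants. Since the sequences are arbitrary, the errors are uniform in each range, including its boundary with the next.

The leading part of (6) is $\log M-\Lambda'(\alpha)$, which is the REM expression of [4]. The other terms are $o(\sqrt N)$.

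The formulas simplify away from the transitions, where $m(z)\sim1/(z\sqrt{2\pi})$. If $h=0$ and $\alpha$ stays in a compact subset of $(0,1)$, then

$$
B_M(t)=\log M-\Lambda'(\alpha)+\frac1\alpha\log\frac{\alpha\sqrt{2\pi V}}{\Gamma(1-\alpha)}-\gamma\frac{1-\alpha}{\alpha}+o(1). \tag{9}
$$

If $h=0$ and $\alpha$ stays in a compact subset of $(1,2)$, then

$$
B_M(t)\sim\frac{\pi}{\alpha|\sin\pi\alpha|}\,\frac{M^{1-\alpha}Z(\alpha)}{\sqrt{2\pi V}}. \tag{10}
$$

Near the threshold, for any $h$, all regular systems have the same profile (Appendices C and D):

$$
\frac{\log M-\Lambda'(1)}{\sqrt{\Lambda''(1)}}\to\zeta\in\mathbb R\quad\Longrightarrow\quad B_M(t)\to-\log\Phi(\zeta). \tag{11}
$$

Finally, if $b=2$, parts (b) and (c) give, for $\log M\ge\Lambda'(1)$,

$$
\log B_M(t)=-\max_{1\le s\le2}\big[(s-1)\log M-\Lambda(s)\big]+O(\log N).
$$

The maximizer reaches the endpoint $s=2$ at $\log M=\Lambda'(2)$. This is the second transition, beyond which the bias decays as $1/M$.

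### A. Gaussian work distribution

Let the work have variance $\sigma^2$, and take $N=\sigma^2$. Then $\Lambda(s)=\sigma^2s(s-1)/2$, and the family is regular on $[0,2]$ with $h=0$. The transitions occur at $\log M=\sigma^2/2$ and $\log M=3\sigma^2/2$.

In (9) we have $\alpha=\sqrt{2\log M}/\sigma$, and the leading part is $\sigma^2(1-\alpha)^2/2$. In (10) we have $\alpha=\tfrac12+\sigma^{-2}\log M$, and

$$
B_M(t)\sim\frac{\sqrt{\pi/2}}{\sigma\,\alpha|\sin\pi\alpha|}\,e^{-\sigma^2(\alpha-1)^2/2}.
$$

For independent Gaussian samples, expressions of this type go back to [3,5,6].

The fluctuations become Gaussian only at $\log M=2\sigma^2$ [9,12], rather than at the value $\sigma^2$ quoted in [4]. Thus there is a range of sample sizes in which the bias already follows the law $e^{\sigma^2}/(2M)$ while the central limit theorem still fails.

### B. Ideal gas compression

Each of $N$ particles lies in either half of a box with probability $1/2$. A potential $\epsilon>0$ is suddenly applied to one half. If that half contains $n$ particles, the work is $n\epsilon$. Hence

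$$
\Delta F=N\log\frac{2}{1+e^{-\epsilon}},\qquad \Lambda'(s)=\Delta F-\frac{N\epsilon}{1+e^{s\epsilon}},\qquad \Lambda''(s)=\frac{N\epsilon^2}{4\cosh^2(s\epsilon/2)}.
$$

The family is regular on $[0,2]$ with $h=\epsilon$ and $a=\Delta F$. The parameter $\epsilon_c$ of [4] is $\alpha\epsilon$. Because the work is discrete, the factor $1+\omega_1$ in (7) oscillates with $\log M$, with period $\epsilon$ at fixed $\alpha$.

For the dynamics, let each particle choose a side afresh at unit rate. Then $\tau=1$ [18] and $0\le\mathcal L\le N$. Successive works have correlation $e^{-t}$. For $\log M\asymp N$, condition (5) becomes $Nt\to\infty$. It is enough that a diverging number of particles be refreshed between measurements, however small a fraction of the gas they form.

This requirement cannot be weakened.

**Theorem 3.** *Consider a regular family in which the work is a function of the initial state and $0\le\mathcal L\le CN$. Fix $\varepsilon>0$. If $\varepsilon N\le\log M\le\Lambda'(1)-\varepsilon N$ and $Nt$ stays bounded, then*

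$$
\liminf_{N\to\infty}\,[B_M(t)-B_M]>0 .
$$

For the ideal gas in this range of $M$, Theorems 2 and 3 show that $B_M(t)-B_M\to0$ if and only if $Nt\to\infty$.

### C. Adiabatic quasi-static volume change in a dilute gas

In $d$ dimensions, a change of volume from $\mathcal V_0$ to $\mathcal V_1\ne\mathcal V_0$ requires work $\nu Y$. Here $\nu=(\mathcal V_0/\mathcal V_1)^{2/d}-1$, and $Y$ has a gamma distribution of shape $Nd/2$ and unit scale [20]. Therefore

$$
\Lambda(s)=\frac{Nd}{2}\big[s\log(1+\nu)-\log(1+s\nu)\big].
$$

For $\nu>-1/2$ the family is regular on $[0,2]$ with $h=0$. The transitions occur at

$$
\log M=\frac{Nd}{2}\Big[\log(1+\nu)-\frac{\nu}{1+k\nu}\Big],\qquad k=1,2.
$$

The first is the threshold of [4].

For a strong expansion, $\nu\le-1/2$, the family is regular on $[0,b]$ for every $b\in(1,1/|\nu|)$. Since $\Lambda'(b)/N\to\infty$ as $b\uparrow1/|\nu|$, part (b) covers every sample size above the threshold with $\log M=O(N)$. No second transition occurs on this scale.

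### D. Field quench in an Ising ferromagnet

Consider $N$ Ising spins on a graph of bounded degree, with bounded ferromagnetic couplings. The external field is suddenly raised from $\theta_0>0$ to $\theta_1>\theta_0$, both fixed. Appendix E shows that this family is regular on $[0,2]$ at every fixed temperature, with $h=2(\theta_1-\theta_0)$. Theorem 2 therefore applies to independent measurements at every temperature.

For heat-bath dynamics with unit update rate per spin, $\tau$ is bounded uniformly in $N$ whenever the zero-field susceptibility is [21, Theorem 1.1]. In that high-temperature phase, with $\log M\asymp N$, any diverging number of single-spin updates between measurements suffices for (6)–(8). Theorem 3 shows that a bounded number does not suffice in the interior of the biased phase.

## V. DISCUSSION AND CONCLUSIONS

For regular systems, the passage from macroscopic behavior to the Jarzynski equality is determined by the generating function of the work and, for discrete work, by its lattice. The bias is extensive well below the threshold, follows the profile (11) across it, and then decays exponentially in $N$. The two transitions have a common origin. They occur when a saddle point meets a pole of $G_j$, at $s=1$ and at $s=2$.

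Limits on the number of measurements and on their time span also act differently. Under the logarithmic Sobolev assumption, an observer need not wait for the system to relax between measurements. It is enough to wait until a rare fluctuation has been left behind, which is faster by a factor of order $N$ when the sample is exponentially large.

The results have limits. Theorem 2 excludes quenches across an equilibrium phase transition, and it gives no rate for its error terms. Theorem 1 needs no regularity, but its constants are not optimized. Both assume a stationary reversible sampling dynamics. When $Nt$ is of order one, Theorem 3 shows that the bias changes, but we have not computed its new value.

## APPENDIX A: THE RANDOM ENERGY MODEL SAMPLED ALONG A TRAJECTORY

Put $S=\sum_mX_m$, so that $B_M(t)=\log M-\mathbb E\log S$. For $\lambda>0$ define

$$
\Psi(\lambda)=\mathbb Ee^{-\lambda S},\qquad \varphi(\lambda)=\langle e^{-\lambda X}\rangle,\qquad \psi(\lambda)=1-\varphi(\lambda).
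$$

As in [5], we use Frullani's integral,

$$
\mathbb E\log S=\int_0^\infty\big[e^{-\lambda}-\Psi(\lambda)\big]\frac{d\lambda}{\lambda}. \tag{A1}
$$

Write $P=P_t$ and $\rho=e^{-t/\tau}$. On functions of mean zero, the spectrum of $P$ lies in $[0,\rho]$. For a function $0\le f\le1$ with mean $\bar f=\pi(f)\in(0,1)$, set

$$
c_k(f)=(f,P^kf)-\bar f^{\,2},\qquad \Sigma(f)=\sum_{k\ge1}c_k(f).
$$

For $t=\infty$ these covariances vanish.

The first lemma is the semigroup argument behind Talagrand's $L^1$–$L^2$ inequality [22,23].

**Lemma 1.** *If $\pi(f^2)\le Y$ and $\ell=\log(Y/\bar f^{\,2})>0$, then $\Sigma(f)\le4\tau Y/(t\ell)$.*

*Proof.* The function $c(r)=(f,P_rf)-\bar f^{\,2}$ is nonnegative and nonincreasing, by the spectral theorem. Hence $\Sigma(f)\le t^{-1}\int_0^\infty c(r)\,dr$.

Put $\theta=\tanh(r/2\tau)$. By (1) and Hölder's inequality,

$$
(f,P_rf)=\|P_{r/2}f\|_2^2\le\|f\|_{1+e^{-r/\tau}}^2\le\bar f^{\,2\theta}Y^{1-\theta}=Ye^{-\ell\theta}.
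$$

Changing variables from $r$ to $\theta$ gives

$$
\Sigma(f)\le\frac{2\tau Y}{t}\int_0^1\frac{e^{-\ell\theta}-e^{-\ell}}{1-\theta^2}\,d\theta .
$$

The interval $[0,1/2]$ contributes at most $4/(3\ell)$ to the integral. On $[1/2,1]$ the numerator is at most $\ell(1-\theta)e^{-\ell\theta}$, so this interval contributes at most $\tfrac23e^{-\ell/2}$. The sum is less than $2/\ell$. ∎

The second lemma uses a perturbed transition operator, as in Chernoff bounds for Markov chains [24].

**Lemma 2.** *Let $\mu(f)=\|P^{1/2}(1-f)P^{1/2}\|$. Then*

$$
(1-\bar f)\big(1-\bar f+c_1(f)\big)^{M-1}\le\mathbb E\prod_{m=1}^M\big(1-f(q_m)\big)\le(1-\bar f)\,\mu(f)^{M-1}. \tag{A2}
$$

*The quantity $\mu(f)$ is nonincreasing in $f$, and*

$$
\mu(f)\le\max\Big\{\frac{1+\rho}{2},\ 1-\bar f+2\Sigma(f)\Big\}. \tag{A3}
$$

*Proof.* Let $g=\sqrt{1-f}$ and $Q=gPg$. The operator $Q$ is positive semidefinite and has norm $\mu(f)$. The expectation in (A2) equals $(g,Q^{M-1}g)$. Also

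$$
\|g\|_2^2=1-\bar f,\qquad (g,Qg)=(1-\bar f)^2+c_1(f).
$$

The upper bound in (A2) follows at once. The lower bound follows from Jensen's inequality for the spectral measure of $Q$ at $g$. Monotonicity of $\mu$ is clear from its quadratic form.

To prove (A3), evaluate this form at $x+w$, where $x$ is constant and $\pi(w)=0$. Its value is at most

$$
x^2(1-\bar f)+2|x|\,\big|(P^{1/2}(f-\bar f),w)\big|+(w,Pw).
$$

We have $\Sigma(f)=(f-\bar f,P(1-P)^{-1}(f-\bar f))$. By the Cauchy–Schwarz inequality, the middle term is therefore at most

$$
2|x|\sqrt{\Sigma(f)\,(w,(1-P)w)}\le2x^2\Sigma(f)+\tfrac12(w,(1-P)w).
$$

The total is at most $x^2[1-\bar f+2\Sigma(f)]+\tfrac12(1+\rho)\|w\|_2^2$. ∎

Now take $f_\lambda(q)=1-\mathbb E[e^{-\lambda X}\mid q]$, and write $\Sigma_\lambda=\Sigma(f_\lambda)$. This function has mean $\psi(\lambda)$. By conditional independence, $\Psi(\lambda)=\mathbb E\prod_m(1-f_\lambda(q_m))$. In particular, for every $t$ and $\lambda$,

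$$
\Psi(\lambda)\ge\varphi(\lambda)^M. \tag{A4}
$$

**Lemma 3.** *Let $M\ge5$, $\kappa\ge64$ and $\psi(\lambda)\le M^{-1/2}$. Then, with all functions evaluated at $\lambda$,*

$$
\Psi\le\varphi\,(\varphi+2\Sigma_\lambda)^{M-1}\le\varphi^{M'},\qquad \varphi+2\Sigma_\lambda\le1-\tfrac34\psi . \tag{A5}
$$

*Moreover,*

$$
\int_\lambda^\infty\Psi(\lambda')\frac{d\lambda'}{\lambda'}\le e^{-M\psi(\lambda)/2}\Big\langle\log\Big(1+\frac1{\lambda X}\Big)\Big\rangle . \tag{A6}
$$

*Proof.* Lemma 1 with $Y=\psi$ gives $2\Sigma_\lambda\le16\psi/\kappa\le\psi/4$. Next,

$$
1-\rho\ge1-e^{-64/\log M}\ge\frac{64}{64+\log M}\ge2M^{-1/2}.
$$

Thus the second entry attains the maximum in (A3). Since $\varphi\ge1/2$ and $e^{\psi}\le1/\varphi$,

$$
\varphi+2\Sigma_\lambda\le\varphi\,(1+32\psi/\kappa)\le\varphi^{1-32/\kappa}.
$$

This proves (A5).

For $\lambda'\ge\lambda$, monotonicity of $\mu$ gives

$$
\Psi(\lambda')\le\varphi(\lambda')\big(1-\tfrac34\psi(\lambda)\big)^{M-1}\le\varphi(\lambda')\,e^{-M\psi(\lambda)/2}.
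$$

Integrating and using $e^{-x}\le1/(1+x)$ gives (A6). ∎

**Proof of Theorem 1.** The lower bound follows from (A1) and (A4).

For the upper bound, choose $\lambda_0$ with $\psi(\lambda_0)=M^{-1/2}$. Since $\psi(\lambda)\le\lambda$, we have $\lambda_0\ge M^{-1/2}$. By (A1), (A5) and (A6),

$$
B_M(t)-B_{M'}-\log\frac M{M'}=\int_0^\infty\big[\Psi-\varphi^{M'}\big]\frac{d\lambda}\lambda\le e^{-\sqrt M/2}\Big\langle\log\frac{X+\sqrt M}{X}\Big\rangle .
$$

By Jensen's inequality, the last average is at most $\log(1+\sqrt M)+B_1\le\log M+B_1$. ∎

## APPENDIX B: A SADDLE POINT NEAR A POLE

From now on the family is regular and $N$ is large. The letters $c,C$ denote positive constants that may depend on the family, but not on $N$, $M$, $t$, $\alpha$ or $u$. Contour representations of the kind used here appear in [7], and the uniform treatment of a saddle point near a pole is classical [25].

By (R1) and Cauchy's estimates, $V\asymp N$, and $|\Lambda'''|\le CN$ near $[0,b]$. Hence, for a small fixed $\delta'$, the function $\vartheta(y)=e^{-iy\Lambda'(\alpha)}Z(\alpha+iy)/Z(\alpha)$ satisfies

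$$
|\vartheta(y)-e^{-Vy^2/2}|\le CN|y|^3e^{-Vy^2/4},\qquad |y|\le\delta' . \tag{B1}
$$

Write $\langle\cdot\rangle_\alpha$ for the average with weight $e^{\alpha L}/Z(\alpha)$. By (B1), the variable $(L-\Lambda'(\alpha))/\sqrt V$ is asymptotically standard normal under this average.

Define the increasing functions

$$
g_0(x)=1-\exp(-e^x),\qquad g_1(x)=e^x-\log(1+e^x).
$$

Euler's gamma and beta integrals give $\int g_j(x)e^{-sx}dx=G_j(s)$ for $j<\operatorname{Re}s<j+1$. Put

$$
R_j(\alpha,u)=\frac{e^{\alpha u-\Lambda(\alpha)}\langle g_j(L-u)\rangle}{A_j(\alpha)},\qquad \xi=\frac{u-\Lambda'(\alpha)}{\sqrt V}.
$$

**Lemma 4.** *The following hold uniformly for $j\le\alpha\le\min\{j+1,b\}$.*

*(i) $R_j(\alpha,u)\le C$ for all $u$.*

*(ii) $R_j(\alpha,u)=1+\omega_j(\alpha,u)+o(1)$, uniformly on any range $|\xi|\le\varepsilon_N$ with $\varepsilon_N\to0$.*

*(iii) $c\le1+\omega_j(\alpha,u)\le C$ for all $u$.*

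*Proof.* For $z\ge0$ we have $m(z)\asymp1/(1+z)$. Consequently $cN^{-1/2}\le A_j\le C$. For $j<\alpha<j+1$, Fourier inversion gives

$$
A_jR_j=\frac1{2\pi}\int_{-\infty}^\infty G_j(\alpha+iy)\,\vartheta(y)\,e^{-iy\xi\sqrt V}dy .
$$

Take $\delta'<\pi/h$ if $h>0$. For $|y|\ge\delta'$, both $G_j(\alpha+iy)$ and its derivative are $O(e^{-|y|})$, by Stirling's formula. We divide the integral into three parts.

*Away from $\mathcal D$.* By (R2), the region $\operatorname{dist}(y,\mathcal D)>\delta'$ contributes $o(N^{-1/2})=o(A_j)$.

*Near zero.* With $d_1=\alpha-j$ and $d_2=j+1-\alpha$,

$$
G_j(\alpha+iy)=K_j(\alpha+iy)\Big[\frac1{d_1+iy}+\frac1{d_2-iy}\Big].
$$

Replace $K_j(\alpha+iy)\vartheta(y)$ by $K_j(\alpha)e^{-Vy^2/2}$, and extend the integral from $|y|\le\delta'$ to the real line. By (B1), the error is at most

$$
Ce^{-cN}+C\sum_{k=1}^2\int\frac{|y|+N|y|^3}{d_k+|y|}\,e^{-Vy^2/4}dy\le\frac C{\sqrt N}\sum_{k=1}^2\frac1{1+d_k\sqrt V}\le\frac{CA_j}{\sqrt N}.
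$$

The remaining integrals can be evaluated exactly:

$$
\frac1{2\pi}\int\frac{e^{-Vy^2/2-iy\xi\sqrt V}}{d\pm iy}\,dy=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-d\sqrt Vv-(v\pm\xi)^2/2}dv=e^{-\xi^2/2}\,m(d\sqrt V\pm\xi).
$$

The middle expression is at most $\min\{1,1/(d\sqrt V)\}\le Cm(d\sqrt V)$ for every $\xi$. As $\xi\to0$, the last expression is $(1+o(1))\,m(d\sqrt V)$ uniformly in $d$, because $(\log m)'$ is bounded on $[-1,\infty)$.

*Near the other points of $\mathcal D$.* If $h>0$, then $Z(s+2\pi ik/h)=e^{2\pi ika/h}Z(s)$. By (B1), the interval around $2\pi k/h$ contributes

$$
\frac{e^{-\xi^2/2}}{\sqrt{2\pi V}}\,G_j(\alpha+2\pi ik/h)\,e^{2\pi ik(a-u)/h}+O\big(N^{-1}e^{-2\pi|k|/h}\big).
$$

The sum over $k\ne0$ is $e^{-\xi^2/2}A_j\omega_j+O(1/N)$. Also

$$
|\omega_j|\le\frac{C}{A_j\sqrt V}\le C\big(\min\{d_1,d_2\}+N^{-1/2}\big). \tag{B2}
$$

Adding the three parts proves (i), (ii) and the upper bound in (iii). All error bounds are uniform in $u$ and $\alpha$, so they extend by continuity to $\alpha=j$ and $\alpha=j+1$.

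It remains to prove the lower bound in (iii) for $h>0$. The function $\omega_j$ is real, continuous and $h$-periodic in $u$, with mean zero. For $u\in[\Lambda'(\alpha),\Lambda'(\alpha)+h]$, choose $u'\in[u,u+h]$ at which it vanishes. Since $g_j$ is increasing,

$$
R_j(\alpha,u)\ge e^{-\alpha h}R_j(\alpha,u')=e^{-\alpha h}+o(1).
$$

Part (ii) and periodicity now give the lower bound. ∎

## APPENDIX C: THE FROZEN PHASE

**Proof of Theorem 2(a).** The defining equation for $\alpha$ reads $\log M=\int_0^\alpha s\Lambda''(s)\,ds$. Thus $\log M\asymp\alpha^2N$, and

$$
w:=\alpha\sqrt V\asymp\sqrt{\log M}\to\infty,\qquad c/w\le A_0\le1 .
$$

Parametrize $\lambda=e^{-u}$ by $u=u_*+v/\alpha$. Then $\xi=(v+\log A_0)/w$. Since $\psi(e^{-u})=\langle g_0(L-u)\rangle$, the definitions give

$$
M\psi(e^{-u})=e^{-v}R_0(\alpha,u). \tag{C1}
$$

By Lemma 4, this is at most $Ce^{-v}$ for every $v$. For $|v|\le\log w$ it equals $e^{-v}[1+\omega_0+o(1)]$, and is at least $ce^{-v}$.

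For $v\ge-\log w$ we have $\psi\le Cw/M\le M^{-1/2}$. Condition (5) implies $\kappa\to\infty$. Therefore $\varphi^M\le\Psi\le\varphi^{M'}$ in this range, with $M'/M\to1$. For every fixed $v$, it follows that

$$
\Psi(e^{-u})-\exp\big(-e^{-v}[1+\omega_0(\alpha,u)]\big)\to0. \tag{C2}
$$

For $v\ge0$, both terms are within $Ce^{-v}$ of one. For $-\log w\le v\le0$, both are at most $\exp(-ce^{-v})$.

To treat $v<-\log w$, apply (A6) at $u_0=u_*-\alpha^{-1}\log w$. Since $u_0\le\Lambda'(\alpha)$,

$$
\langle\log(1+e^{u_0-L})\rangle\le\log2+\Lambda'(\alpha)-\Lambda'(0)+\sqrt{\Lambda''(0)}\le C(\alpha N+\sqrt N).
$$

Hence

$$
\int_{-\infty}^{-\log w}\Psi\,dv\le C\alpha(\alpha N+\sqrt N)\,e^{-cw}\le Cw^2e^{-cw}\to0 .
$$

The second term in (C2) also has vanishing integral over this range, by Lemma 4(iii). Dominated convergence now shows that the difference in (C2) tends to zero in $L^1(dv)$.

The function $u\mapsto\Psi(e^{-u})$ is the distribution function of $\log S$ plus an independent standard Gumbel variable, whose mean is $\gamma$. Consequently

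$$
\mathbb E\log S+\gamma=u_*+\frac1\alpha\int\big[\mathbf 1_{v>0}-\Psi\big]dv=u_*+\frac\gamma\alpha-\Omega+o(1/\alpha).
$$

This proves (6). Lemma 4(iii) gives $|\Omega|\le C\alpha^{-1}\sup_u|\omega_0|$. By (B2), $\Omega$ is therefore bounded, and it tends to zero if $\alpha\to1$. ∎

To obtain (11) from below the threshold, note that

$$
\Lambda'(1)-\log M=\int_\alpha^1s\Lambda''(s)\,ds .
$$

This gives $\alpha\to1$ and $(1-\alpha)\sqrt V\to-\zeta$. Thus $A_0\to e^{\zeta^2/2}\Phi(\zeta)$. By Taylor's formula,

$$
\log M-\Lambda'(\alpha)=\Lambda(1)-\Lambda(\alpha)-(1-\alpha)\Lambda'(\alpha)\to\zeta^2/2 .
$$

Substitution in (6) gives the limit $-\log\Phi(\zeta)$.

**Proof of Theorem 3.** Here $\alpha$ stays in a compact subset of $(0,1)$. Constants may also depend on $\varepsilon$ and on the bound for $Nt$.

Take $\lambda=e^{-u_*-v/\alpha}$ with $0\le v\le1$. The estimates following (C1) do not involve $t$. They give $c\le M\psi(\lambda)\le C$ and $M\psi(n\lambda)\le Cn^\alpha$ for all integers $n\ge1$.

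Because the work is a function of the initial state, $f_\lambda=1-e^{-\lambda X}$. Thus

$$
f_{n\lambda}=1-(1-f_\lambda)^n\ge nf_\lambda-\tfrac12n^2f_\lambda^2 .
$$

Averaging gives $\tfrac12n^2M\pi(f_\lambda^2)\ge cn-Cn^\alpha$. Choose a large fixed $n$. Since $M\psi(\lambda)^2\to0$, we obtain $M\operatorname{Var}_\pi(f_\lambda)\ge c$.

The operator inequality $P\ge e^{-CNt}$ now implies $Mc_1(f_\lambda)\ge c$. By the lower bound in (A2),

$$
\Psi(\lambda)-\varphi(\lambda)^M\ge(M-1)\,c_1(f_\lambda)\,\varphi(\lambda)^{M-1}\ge c .
$$

This holds on an interval of $\log\lambda$ of length at least one. Elsewhere the difference is nonnegative by (A4). The conclusion follows from (A1). ∎

## APPENDIX D: THE SELF-AVERAGING PHASE

We prove parts (b) and (c) of Theorem 2. Here $\log M\ge\Lambda'(1)\ge cN$, so (5) gives $Nt/\tau\to\infty$ and $\kappa\to\infty$. Put

$$
\chi(\lambda)=\lambda-\psi(\lambda),\qquad \eta=M\chi(1/M),\qquad \widetilde D=M\langle g_1(L-\log M)\rangle,\qquad T=(\log M)^2 .
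$$

**Preliminary bounds.** Both $x-1+e^{-x}$ and $x-\log(1+x)$ are comparable to $\min\{x,x^2\}$. Therefore

$$
\eta\asymp\widetilde D\asymp M^{-1}\langle\min\{M,X\}\rangle_1 .
$$

Under $\langle\cdot\rangle_1$, asymptotic normality shows that $L\ge\Lambda'(1)$ has probability at least $1/3$. The same is true of $X\le M/T$, because $\log(M/T)\ge\Lambda'(1)-O(\log N)$. Using $\psi(\lambda)=\lambda\langle(1-e^{-\lambda X})/(\lambda X)\rangle_1$, we obtain

$$
M\eta\ge e^{cN},\qquad cy\le M\psi(y/M)\le y\quad(0<y\le T). \tag{D1}
$$

The function $x-1+e^{-x}$ is convex and vanishes at zero, and its ratio to $x^2$ is decreasing. Hence

$$
M\chi(y/M)\le(y+y^2)\,\eta\qquad(y>0). \tag{D2}
$$

**Removing the correlations.** By (A1),

$$
B_M(t)=\int_0^\infty\big[\Psi(y/M)-e^{-y}\big]\frac{dy}y .
$$

Lemma 3 applies for $y\le T$, since $T/M\le M^{-1/2}$. By (A6) and (D1), the range $y>T$ contributes at most $Ce^{-cT}(\log M+B_1)$ in absolute value. As $B_1=-\Lambda'(0)=O(N)$, this is $o(1/M)=o(\eta)$.

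Now let $\lambda=y/M$ with $y\le T$. Conditional Jensen's inequality and the bound $(1-e^{-x})^2\le2(x-1+e^{-x})$ give

$$
\pi(f_\lambda^2)\le2\chi(\lambda)\le Y:=2(y+y^2)\,\eta/M .
$$

Moreover $Y/\psi(\lambda)^2\ge2M\eta\ge e^{cN}$. Lemma 1 therefore yields

$$
M\Sigma_\lambda\le C\frac{\tau}{Nt}\,(y+y^2)\,\eta .
$$

By (A4), (A5) and the mean value theorem,

$$
0\le\Psi-\varphi^M\le2M\Sigma_\lambda\big(1-\tfrac34\psi\big)^{M-1}\le C\frac{\tau}{Nt}\,(y+y^2)\,e^{-cy}\,\eta .
$$

Integration gives

$$
B_M(t)=\int_0^T\big[\varphi(y/M)^M-e^{-y}\big]\frac{dy}y+o(\eta). \tag{D3}
$$

**Evaluating the integral.** We claim that

$$
B_M(t)\sim-\log(1-\widetilde D),\qquad \limsup\widetilde D\le\tfrac12 . \tag{D4}
$$

By passing to subsequences, we may suppose that $(\log M-\Lambda'(1))/\sqrt{\Lambda''(1)}$ tends to some $\zeta\in[0,\infty]$.

The bounded function $e^{-x}g_0(x)$ has limits $1$ and $0$ at $-\infty$ and $+\infty$. The bounded function $e^{-x}g_1(x)$ has limits $0$ and $1$. Asymptotic normality under $\langle\cdot\rangle_1$ thus gives, for each fixed $y$,

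$$
M\psi(y/M)\to y\,\Phi(\zeta),\qquad \widetilde D\to1-\Phi(\zeta).
$$

Suppose first that $\zeta<\infty$. The bracket in (D3) lies between $0$ and $\min\{y,e^{-cy}\}$. By dominated convergence,

$$
B_M(t)\to\int_0^\infty\big[e^{-y\Phi(\zeta)}-e^{-y}\big]\frac{dy}y=-\log\Phi(\zeta).
$$

This proves (D4) in this case, and also proves (11) from above the threshold.

Suppose next that $\zeta=\infty$, so that $\widetilde D\to0$. The mean value theorem gives

$$
\varphi(y/M)^M-e^{-y}=\big[M\chi(y/M)+O(y^2/M)\big]\,x_y^{M-1},
$$

where $e^{-y/M}\le x_y\le\varphi(y/M)$. The last factor tends to $e^{-y}$ for each fixed $y$, and is at most $e^{-cy}$ for $y\le T$. Divide by $\eta$. Then (D1), (D2) and dominated convergence give

$$
B_M(t)=\int_0^\infty e^{-y}M\chi(y/M)\frac{dy}y+o(\eta)=\widetilde D+o(\eta).
$$

The last equality is Frullani's integral again. Since $\eta\asymp\widetilde D$, this completes the proof of (D4).

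**Conclusion.** In case (b), apply Lemma 4 with $j=1$ and $u=\log M$, for which $\xi=0$. Parts (ii) and (iii) give $\widetilde D\sim D$. Together with (D4), this proves (7).

In case (c), we have $\zeta=\infty$, and hence $B_M(t)\sim\widetilde D$. Write

$$
\widetilde D=\frac{Z(2)}M\,\langle k(L-\log M)\rangle_2,\qquad k(x)=e^{-2x}g_1(x).
$$

The function $k$ is bounded, with limits $1/2$ at $-\infty$ and $0$ at $+\infty$. By asymptotic normality under $\langle\cdot\rangle_2$, its average is

$$
\tfrac12\,\Phi\!\left(\frac{\log M-\Lambda'(2)}{\sqrt{\Lambda''(2)}}\right)+o(1).
$$

This value of $\Phi$ is at least $1/2$, so (8) follows. ∎

## APPENDIX E: REGULARITY OF THE EXAMPLES

For Gaussian work, (R1) is immediate. Condition (R2) follows from $|Z(s+iy)|/Z(s)=e^{-\sigma^2y^2/2}$.

**Independent contributions.** This case includes the two gas models. We have $Z=Z_1^N$, where $Z_1$ is analytic near $[0,b]$, is positive on that interval, and has $(\log Z_1)''>0$ there. This gives (R1).

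Let $h$ be the maximal lattice spacing of one contribution, or zero if it is not supported on a lattice. Put $p(y)=|Z_1(s+iy)|/Z_1(s)$. Then $p(y)<1$ for $y\notin\mathcal D$, uniformly for $s\in[0,b]$ and $y$ in compact sets disjoint from $\mathcal D$. If $h>0$, periodicity proves (R2).

Suppose that $h=0$. With $n=\lfloor N/2\rfloor$, the function $p^{2n}$ is a characteristic function. It is at most $e^{-cNy^2}$ on a small fixed interval $|y|\le\delta_0$. The triangular function $\mathcal T(y)=\max\{0,1-|y|/\delta_0\}$ has nonnegative Fourier transform. Parseval's identity therefore gives, for every $y_0$,

$$
\int p(y)^{2n}\,\mathcal T(y-y_0)\,dy\le\int p(y)^{2n}\,\mathcal T(y)\,dy\le CN^{-1/2}.
$$

So $p^N$ has integral at most $CN^{-1/2}$ over every unit interval. The region $|y|>y_1$ contributes at most $Ce^{-y_1}$ to the expression in (R2). For fixed $y_1$, the rest is exponentially small in $N$. Let $N\to\infty$ and then $y_1\to\infty$.

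**The Ising ferromagnet.** Let $\Xi(\theta)$ be the partition function in field $\theta$. Then

$$
Z(s)=e^{s\Delta F}\,\frac{\Xi(\theta_0+s(\theta_1-\theta_0))}{\Xi(\theta_0)},\qquad |\Delta F|\le N(\theta_1-\theta_0).
$$

The Lee–Yang theorem [26] states that

$$
\Xi(\theta)=\text{const}\cdot e^{N\theta}\prod_{k=1}^N(1-z_ke^{-2\theta}),\qquad |z_k|=1 .
$$

Choose $\delta$ so small that the field has real part at least $\theta_0/2$ throughout the rectangle in (R1). Then $Z$ has no zeros there, and $|\Lambda|\le CN$.

For real $s\in[0,2]$, the average $\langle\cdot\rangle_s$ is an Ising measure with bounded field. Since the degree is bounded, there is a set of at least $cN$ pairwise nonadjacent vertices. Conditional on all other spins, the spins in this set are independent, and each takes either sign with probability at least $c$. It follows that $\Lambda''(s)\ge cN$ and

$$
\frac{|Z(s+iy)|}{Z(s)}\le\exp\big[-cN\sin^2\big((\theta_1-\theta_0)y\big)\big].
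$$

The work lies on a lattice of spacing $h=2(\theta_1-\theta_0)$, and the sine vanishes exactly on $(2\pi/h)\mathbb Z$. This proves (R1) and (R2).
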